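# Stable sequential optimality conditions and uniformly monotone maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the approximate multipliers in sequential optimality conditions can be chosen as uniformly continuous functions of the data. Say that a Banach space has property (M) if there is a bounded uniformly monotone map from its unit ball into its dual. For convex programs on a reflexive space with perturbations in a Banach space $Y$, a uniformly continuous choice exists on every class of problems with prescribed growth of the multipliers if and only if $Y^*$ has (M). In a separable or reflexive space $X$, the Brøndsted-Rockafellar points of every proper, convex and lower semicontinuous function can be chosen uniformly continuously on bounded sets if and only if $X$ and $X^*$ have (M). Behind both results is a geometric theorem: a separable or reflexive Banach space has (M) if and only if each of its nonempty bounded closed convex subsets is a uniform retract. For Banach lattices, (M) is equivalent to superreflexivity.

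**Key Words.** convex programming, sequential optimality conditions, Brøndsted-Rockafellar Theorem, uniformly monotone map, uniform retract

**AMS subject classification.** 90C25, 90C31, 46B20, 47H05, 54C65

## 1 Introduction

Let $X$ be a reflexive Banach space, $Y$ a Banach space and $\phi:X\times Y\to\overline{\mathbb R}$ a proper, convex and lower semicontinuous function. We study the problem

$$(P_\phi)\qquad \inf_{x\in X}\phi(x,0).$$

Boţ, Csetnek and Wanka [4], continuing work of Thibault [14], proved that a feasible point $a$ is optimal exactly when there are $\varepsilon_n\downarrow0$ and $(x_n^*,y_n^*)\in\partial_{\varepsilon_n}\phi(a,0)$ with $x_n^*\to0$. No constraint qualification is involved, and the functionals $y_n^*$ replace a Lagrange multiplier that may not exist. The Brøndsted-Rockafellar Theorem [5] then converts these approximate subgradients into exact ones at nearby points.

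Both steps are existence statements. When the data are known only approximately, one also wants nearby problems to receive nearby multipliers, with a modulus of continuity that does not depend on the individual problem. We characterize the spaces in which this is possible.

Continuous dependence on parameters in results of Bishop-Phelps and Brøndsted-Rockafellar type was studied by De Bernardi and Veselý ([7], [8], [15]). Uniform continuity leads to the older problem of choosing a point from each convex set in a stable way. In infinite dimensions no choice is uniformly continuous on all bounded closed convex sets at once (Przesławski and Yost [13]). For subsets of a fixed ball, the point of least norm is such a choice in uniformly convex spaces, and Skaletskii constructed one in spaces with uniform normal structure (see [3, Chapter 1]). On the negative side, Kalton [10] found a space whose ball is not a uniform retract of the bidual ball. We know of no published condition that is both necessary and sufficient.

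We say that a Banach space $W$, with closed unit ball $B_W$, has *property (M)* if there is a map $T:B_W\to B_{W^*}$ such that

$$\inf\{\langle Tx-Ty,x-y\rangle:\ x,y\in B_W,\ \|x-y\|\ge\varepsilon\}>0\qquad\text{for all }\varepsilon>0.$$

The map need not be continuous, nor a gradient. Adding a monotone map is a classical way of stabilizing a variational problem (Browder [6]). Our main point is the converse: whenever stable choices exist, by whatever method, such a regularizing map exists too.

More precisely, every Banach space without (M) contains a bounded closed convex set that is not a uniform retract. In a separable or reflexive space with (M), the closed convex subsets of the ball admit a uniformly continuous selector, and no such set exists (Theorem 3.5). From this we obtain the exact range of validity of a uniformly continuous Brøndsted-Rockafellar Theorem among separable or reflexive spaces (Theorem 4.1). We also show that the multipliers $y_n^*$ can be chosen stably, on classes of problems with prescribed growth of $\|y_n^*\|$, exactly when $Y^*$ has (M) (Theorem 4.2).

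The proofs pass through a probabilistic condition: an exchangeable pair of random vectors in the unit ball which is almost a martingale must be almost constant. This is a qualitative relative of Ball's Markov cotype [2].

Section 2 collects the tools. Section 3 contains the geometric theorem, and Section 4 the results on subdifferentials and optimality conditions. Classical spaces and cone constrained problems are treated in Section 5.

## 2 Preliminaries

All spaces are real. We write $\Gamma(X)$ for the proper, convex and lower semicontinuous functions on $X$, $f^*$ for the conjugate of $f$, and $\delta_C$, $\sigma_C$ for the indicator and support functions of a set $C$. Thus $x^*\in\partial_\varepsilon f(x)$ means $f(x)+f^*(x^*)-\langle x^*,x\rangle\le\varepsilon$. Products of Banach spaces carry the Euclidean sum of the norms.

The Hausdorff distance is denoted by $d_H$, and families of sets are always equipped with it. A *selector* on a family of nonempty sets is a map $s$ with $s(C)\in C$. A set $C\subseteq W$ is a *uniform retract* if some uniformly continuous map $W\to C$ is the identity on $C$.

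For $f,g\in\Gamma(X)$, let $d(f,g)\in[0,+\infty]$ be the Hausdorff distance of the epigraphs for the norm $\max\{\|x\|,|t|\}$. The definition of the conjugate gives

$$g^*(x^*)\le f^*(x^*)+d(f,g)(1+\|x^*\|).\tag{1}$$

**Theorem 2.1** ([4, Theorem 3.2]). *Let $X$ be reflexive, $Y$ a Banach space, $\phi\in\Gamma(X\times Y)$ and $\phi(a,0)<+\infty$. Then $a$ solves $(P_\phi)$ if and only if there are $\varepsilon_n\downarrow0$ and $(x_n^*,y_n^*)\in\partial_{\varepsilon_n}\phi(a,0)$ with $\|x_n^*\|\to0$.*

Reflexivity is not assumed in the preprint [4]. We include it because the proof given there identifies the weak\* and norm closures of a convex subset of $X^*\times\mathbb R$.

We use three classical facts (for the last two see [3]).

* *Minimax.* Let finitely many continuous affine functions on a compact convex set be given. If every convex combination of them is nonnegative at some point, then all of them are nonnegative at a common point.
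* *Bartle-Graves.* A quotient map between Banach spaces has a continuous right inverse $\tau$ with $\|\tau(u)\|\le2\|u\|$.
* *Dvoretzky.* An infinite dimensional Banach space has subspaces of every finite dimension carrying a Euclidean norm with $\|h\|\le|h|\le2\|h\|$.

All our estimates of Hausdorff distances between sublevel sets come from the next observation.

**Lemma 2.2** *Let $\Phi$ be convex, $\gamma>0$, $d\ge0$, $\Phi(w_0)\le\alpha-\gamma$ and $\Phi(w)\le\alpha+d$. Then*

$$\operatorname{dist}(w,\{\Phi\le\alpha\})\le\frac{d}{\gamma+d}\|w-w_0\|.$$

**Proof.** Take the point $(1-t)w+tw_0$ with $t=d/(\gamma+d)$. □

By a *pair* in a Banach space $W$ we mean two random vectors $\xi,\xi'$ with finitely many values in $B_W$, such that $(\xi,\xi')$ and $(\xi',\xi)$ have the same law. Its *drift* is $\mathbb E\|\mathbb E[\xi'\mid\xi]-\xi\|$. Put

$$L(W)=\inf_{\beta>0}\ \sup\{\mathbb E\|\xi-\xi'\|^2:\ (\xi,\xi')\text{ is a pair with drift at most }\beta\}.$$

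The condition $L(W)=0$ is invariant under isomorphisms. It passes to finite products, since the coordinates of a pair are pairs with no larger drift.

**Lemma 2.3** *If $W_0\subseteq W$ is a closed subspace of finite codimension, then $L(W_0)\ge L(W)/9$. In particular, $L(W)=0$ when $\dim W<\infty$.*

**Proof.** Take pairs $(\xi_k,\xi_k')$ with drifts $\beta_k\to0$ and $\mathbb E\|\xi_k-\xi_k'\|^2\to L(W)$. For $w^*\in B_{W^*}$, symmetry gives

$$\mathbb E\langle w^*,\xi_k-\xi_k'\rangle^2=2\,\mathbb E\big[\langle w^*,\xi_k\rangle\langle w^*,\xi_k-\xi_k'\rangle\big]\le2\beta_k.$$

Let $\pi:W\to W/W_0$ be the quotient map and $\tau$ a Bartle-Graves inverse. The quotient is finite dimensional, so $\pi\xi_k-\pi\xi_k'\to0$ in probability and $\tau$ is uniformly continuous on its ball. Hence $\mathbb E\|\tau\pi\xi_k-\tau\pi\xi_k'\|^2\to0$. The map $w\mapsto(w-\tau\pi w)/3$ therefore produces pairs in $W_0$ whose drifts tend to $0$ and whose mean square distances tend to $L(W)/9$. □

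## 3 Stable selections from convex sets

We treat closed and weak\* closed sets together. Throughout this section, either $W'=W^*$, or $W$ is the dual of a Banach space $W'$. For convex sets, *closed* means $\sigma(W,W')$-closed. Let $\mathcal K$ be the family of nonempty closed convex subsets of $B_W$.

We call $(W,W')$ *admissible* if $W$ is separable and $W'=W^*$, or if $W$ is the dual of $W'$. The second case includes $(W,W^*)$ for reflexive $W$.

**Lemma 3.1** *If $L(W)=0$, then $W$ has (M).*

**Proof.** Fix $\varepsilon>0$. Choose $\beta\in(0,\varepsilon/6)$ such that every pair with drift at most $\beta$ has $\mathbb E\|\xi-\xi'\|<\varepsilon/6$. For a finite set $V\subseteq B_W$ and symmetric weights $c:V\times V\to[0,\infty)$, put

$$\mu(x)=\sum_{y:\ \|x-y\|\ge\varepsilon}c(x,y),\qquad b(x)=\Big\|\sum_yc(x,y)(x-y)\Big\|.$$

We claim that

$$\beta\sum_x\mu(x)\le\sum_xb(x).\tag{2}$$

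Both sides are homogeneous in $c$ and additive over the components of the graph $\{c>0\}$. We may thus assume that this graph is connected and $\sum\mu=1$. Suppose that $\sum b<\beta$.

Let $\Delta u(x)=\sum_yc(x,y)(u(x)-u(y))$. The matrix $\Delta+\operatorname{diag}\mu$ is symmetric and positive definite, with nonpositive off-diagonal entries. Its inverse $G$ is therefore symmetric with nonnegative entries, and $G\mu=1$. Consequently $\mu(x)G(x,y)\mu(y)$ is the law of a pair $(\xi,\xi')$ with marginal $\mu$. Since $\mathrm{id}-G(\mu\,\mathrm{id})=G(\Delta\,\mathrm{id})$, its drift is at most

$$\sum_x\mu(x)(Gb)(x)=\sum_xb(x)<\beta.$$

Fix $x_0\in V$ and put $u=\|\cdot-x_0\|$ and $v=\max\{u-\varepsilon/3,0\}$. Then

$$\Delta v+\mu v\le\mu\,(u-\varepsilon/3)+b\quad\text{on }V.\tag{3}$$

Indeed, if $u(x)>\varepsilon/3$, this says $\Delta v(x)\le b(x)$, which holds because $v$ is convex and $1$-Lipschitz on $W$. If $u(x)\le\varepsilon/3$, then $v(x)=0$, and $v(y)\ge\varepsilon/3$ whenever $\|x-y\|\ge\varepsilon$. So $\Delta v(x)\le-\mu(x)\varepsilon/3$, and (3) holds again.

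Apply $G$ to (3) and evaluate at $x_0$:

$$0=v(x_0)\le\sum_yG(x_0,y)\mu(y)\|y-x_0\|-\varepsilon/3+(Gb)(x_0).$$

Averaging over $x_0$ with weights $\mu$ gives $\mathbb E\|\xi-\xi'\|\ge\varepsilon/3-\beta>\varepsilon/6$. This contradiction proves (2).

The maximum of $\sum_{x,y}c(x,y)\langle Tx-Ty,x-y\rangle$ over all $T:V\to B_{W^*}$ equals $2\sum b$. By (2) and minimax, some such $T$ satisfies

$$\langle Tx-Ty,x-y\rangle\ge\beta\,\mathbf 1_{\{\|x-y\|\ge\varepsilon\}}\qquad(x,y\in V).$$

Weak\* compactness and Tychonoff's theorem yield a map $T_\varepsilon:B_W\to B_{W^*}$ with the same property on all of $B_W$. The map $\sum_{k\ge1}2^{-k}T_{1/k}$ proves (M). □

**Lemma 3.2** *If $W$ has (M), then the nonempty norm compact convex subsets of $B_W$ have a uniformly continuous selector. If moreover $(W,W')$ is admissible, then so does $\mathcal K$.*

**Proof.** *Step 1: compact sets.* Let $T$ be as in (M) and let $C\subseteq B_W$ be compact and convex. For a convex combination $x=\sum\lambda_iy_i$ of points of $C$,

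$$\sum_i\lambda_i\langle Ty_i,y_i-x\rangle=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle Ty_i-Ty_j,y_i-y_j\rangle\ge0.$$

As in Debrunner and Flor [9], minimax and compactness give $x=s(C)\in C$ with $\langle Ty,y-x\rangle\ge0$ for all $y\in C$. Moreover,

$$\langle Ty,y-x\rangle\ge-\operatorname{dist}(y,C)\qquad(y\in B_W).\tag{4}$$

To see this, take $z\in C$ and $z_t=x+t(z-x)$ with $0<t<1$. Then $\langle Tz_t,z-z_t\rangle\ge0$, so

$$\langle Ty,y-z_t\rangle\ge\langle Tz_t,y-z_t\rangle\ge-\|y-z\|,$$

and we let $t\downarrow0$.

Now let $x'=s(C')$, $y=(2x+x')/3$ and $y'=(x+2x')/3$. Both $y$ and $y'$ are within $d_H(C,C')$ of both sets. Adding (4) for $(C,y)$ and $(C',y')$ gives

$$\langle Ty'-Ty,y'-y\rangle\le2d_H(C,C').$$

Since $x'-x=3(y'-y)$, the selector $s$ is uniformly continuous.

*Step 2: approximate selectors.* For each $\varepsilon>0$ we construct a uniformly continuous $s_\varepsilon:\mathcal K\to B_W$ with $\operatorname{dist}(s_\varepsilon(C),C)\le3\varepsilon$.

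Suppose first that $W$ is the dual of $W'$. Let $Q$ range over the unit balls of the finite dimensional subspaces, directed by inclusion, and fix an ultrafilter containing all tails. Put $A_Q(C)=\{w\in Q:\operatorname{dist}(w,C)\le\varepsilon\}$. Once $Q$ meets both $C$ and $C'$, Lemma 2.2 gives

$$d_H(A_Q(C),A_Q(C'))\le2d_H(C,C')/\varepsilon.$$

Let $s_\varepsilon(C)$ be the weak\* limit of $s(A_Q(C))$ along the ultrafilter. It lies in the weak\* compact set $C+\varepsilon B_W$. Uniform continuity follows from the weak\* lower semicontinuity of the norm.

Suppose now that $W$ is separable. Let $Q_1\subseteq Q_2\subseteq\dots$ be unit balls of finite dimensional subspaces with union dense in $B_W$. Let $k(C,t)$ be the least $k$ for which $Q_k$ has a point at distance less than $t$ from $C$. Define

$$Q(C)=\frac1\varepsilon\int_\varepsilon^{2\varepsilon}Q_{k(C,t)}\,dt.$$

As $k(C,\cdot)$ is nonincreasing, this is a finite Minkowski convex combination. It is compact and convex, and it contains a point within $2\varepsilon$ of $C$.

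If $d=d_H(C,C')\le\varepsilon$, then $k(C,t+d)\le k(C',t)$. Shifting the variable of integration gives $Q(C)\subseteq Q(C')+(d/\varepsilon)B_W$. By Lemma 2.2, the compact convex set

$$A(C)=\{w\in Q(C):\operatorname{dist}(w,C)\le3\varepsilon\}$$

depends uniformly continuously on $C$. Put $s_\varepsilon(C)=s(A(C))$.

*Step 3: an exact selector.* With $\varepsilon_k=2^{-k}$ and $C_0=C$, define

$$x_k=s_{\varepsilon_k}(C_{k-1}),\qquad C_k=C_{k-1}\cap(x_k+4\varepsilon_kB_W).$$

Apply Lemma 2.2 to $\delta_{C_{k-1}}+\|\cdot-x_k\|$ with $\gamma=\varepsilon_k/2$. By induction, $x_k$ and $C_k\in\mathcal K$ are uniformly continuous functions of $C$. The sets $C_k$ decrease to one point of $C$, and $x_k$ converges to it uniformly in $C$. □

We turn to the converse. The idea is to run a nearly extremal pair along a regular tree. Extremality forces the functional that norms an edge to be almost constant on each side of that edge. The concluding count is akin to the reason why graphs of large girth fail property A (see [16]).

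**Lemma 3.3** *Let $L=L(W)>0$. For every $\delta>0$ there is a finite family $\mathcal C$ of polytopes in $B_W$ with the following property: for every selector $s$ on $\mathcal C$ there are $C,C'\in\mathcal C$ with*

$$d_H(C,C')\le\delta\quad\text{and}\quad\|s(C)-s(C')\|>L/4.$$

**Proof.** Choose integers $n\ge2/\delta$ and $m\ge32/L$. Let $N$ be the number of vertices in a ball of radius $n$ of the $m$-regular tree. Choose $\gamma>0$ with $\gamma/2+2N\sqrt{3\gamma}<L/8$.

Take $\beta\in(0,\gamma/(4n)]$ so small that every pair with drift at most $(n+1)\beta$ has mean square distance at most $L+\gamma$. Then take a pair $(\xi,\xi')$ with drift at most $\beta$ and $\mathbb E\|\xi-\xi'\|^2\ge L-\gamma$.

The conditional law of $\xi'$ given $\xi$ is a reversible Markov kernel on a finite set. Let $(\xi_u)$ be the corresponding stationary chain indexed by the tree: a root receives the law of $\xi$, and children are sampled independently from their parent. By reversibility, the law of $(\xi_u)$ is invariant under all automorphisms of the tree. If $u$ and $w$ are at distance $j$, then $(\xi_u,\xi_w)$ is a pair, and telescoping shows that its drift is at most $j\beta$.

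For values $x,y$ of the chain, choose $\theta(x,y)=-\theta(y,x)\in B_{W^*}$ with $\langle\theta(x,y),x-y\rangle=\|x-y\|$. For adjacent $u,v$, put $\theta_{uv}=\theta(\xi_u,\xi_v)$ and $\rho=\|\xi_u-\xi_v\|$. Let $w$ be a vertex on the side of $u$ of the edge $uv$, at distance at most $n$ from $u$. We claim that

$$\mathbb E\langle\theta_{uv},\xi_w-\xi_u\rangle^2\le3\gamma.\tag{5}$$

Write $e=\langle\theta_{uv},\xi_w-\xi_u\rangle$. Then $\rho+e=\langle\theta_{uv},\xi_w-\xi_v\rangle$, so $\mathbb E(\rho+e)^2\le L+\gamma$. Given $\xi_u$, the vectors $\xi_w$ and $\xi_v$ are independent, so $|\mathbb E(\rho e)|\le2n\beta\le\gamma/2$. Together with $\mathbb E\rho^2\ge L-\gamma$, this proves (5).

Define the random polytopes

$$C_u=\frac1n\sum_{j=1}^n\operatorname{conv}\{\xi_w:\ \operatorname{dist}(u,w)\le j\},$$

and let $\mathcal C$ be the finite family of their possible values. For adjacent $u,v$, the $j$-th convex hull at $u$ lies in the $(j+1)$-st convex hull at $v$. Replacing the last summand of a point of $C_u$ by $\xi_v$ thus produces a point of $C_v$. Hence $d_H(C_u,C_v)\le2/n\le\delta$.

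Let $s$ be a selector on $\mathcal C$ and $s_u=s(C_u)$. We have

$$\langle\theta_{uv},s_u-s_v\rangle=\rho+\langle\theta_{uv},s_u-\xi_u\rangle+\langle\theta_{vu},s_v-\xi_v\rangle.$$

Put $\Theta_u=\sum_{v'}\theta_{uv'}$, the sum being over the $m$ neighbours of $u$. Invariance gives

$$\mathbb E\langle\theta_{uv},s_u-s_v\rangle=\mathbb E\rho+\frac2m\,\mathbb E\langle\Theta_u,s_u-\xi_u\rangle.\tag{6}$$

Every vertex $w$ lies on the side of $u$ for all but at most one of the edges at $u$. The exceptional edge contributes at most $2$ to $|\langle\Theta_u,\xi_w-\xi_u\rangle|$. By (5),

$$\mathbb E\max_{\operatorname{dist}(u,w)\le n}|\langle\Theta_u,\xi_w-\xi_u\rangle|\le2+mN\sqrt{3\gamma}.$$

The point $s_u$ is a convex combination of these $\xi_w$. Also $\mathbb E\rho\ge\mathbb E\rho^2/2$, because $\rho\le2$. Thus (6) yields

$$\mathbb E\|s_u-s_v\|\ge\frac{L-\gamma}2-\frac4m-2N\sqrt{3\gamma}>\frac L4.$$

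Some realization of $(C_u,C_v)$ is therefore as required. □

Next we encode these families in a single convex set. We parametrize each family by points of a Euclidean sphere, using the $\mathbb Z/2$-homology cover of a graph. Arzhantseva, Guentner and Špakula [1] used these covers to obtain coarse embeddings into Hilbert space.

**Lemma 3.4** *Let $L=L(W)>0$ and $\eta=L/2000$. There is a nonempty bounded closed convex set $M\subseteq W$ such that, for every $\varepsilon>0$, no uniformly continuous map $r:M+\varepsilon B_W\to M$ satisfies $\|r(w)-w\|\le\eta$ for all $w$.*

**Proof.** *Step 1: separated blocks.* We choose finite dimensional subspaces $N_i$ and finite sets $A_i\subseteq4B_{W'}$ such that $A_i$ vanishes on $N_k$ for $k\ne i$, and

$$\max_{a\in A_i}|\langle a,w\rangle|\ge\|w\|\qquad(w\in N_i).$$

At stage $i$, put $N=N_1+\dots+N_{i-1}$. Take a finite $A\subseteq B_{W'}$ with $\max_{a\in A}|\langle a,z\rangle|\ge\|z\|/2$ on $N$. Let $N_i$ be any finite dimensional subspace of the common kernel $W_i$ of $A,A_1,\dots,A_{i-1}$. Then $\|w\|\le3\|z+w\|$ for $z\in N$ and $w\in N_i$.

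Choose finitely many functionals on $N_i$, of norm at most $5/4$, whose maximum dominates the norm. Extended by zero on $N$, they have norm at most $15/4$ on $N\oplus N_i$. Since $W'$ norms $W$ and $N\oplus N_i$ is finite dimensional, they are restrictions of elements of $4B_{W'}$. These elements form $A_i$.

Let $Z$ be the $\sigma(W,W')$-closed span of all the $N_i$. For $z\in Z$ there is a unique $P_iz\in N_i$ on which the functionals of $A_i$ take the same values as on $z$. This defines a $\sigma(W,W')$-continuous projection $P_i:Z\to N_i$ with $\|P_i\|\le4$ which vanishes on the other blocks.

*Step 2: the set.* Enumerate all couples $(1/k,1/l)$ with $k,l\ge1$ as $(\lambda_j,\delta_j)$. By Lemmas 2.3 and 3.3, the ball of $W_{2j-1}$ contains a finite family $\mathcal C_j$ of polytopes with the following property. If two distinct members are joined by an edge when their distance is at most $\delta_j$, then every selector jumps by more than $L/36$ along some edge. Some component of this graph has the same property, so we may assume that the graph is connected. Let $N_{2j-1}$ be the span of the polytopes.

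Fix a vertex $C^0$ of the graph. Let $\Omega_j$ consist of those sets $S$ of edges whose set of vertices of odd degree has the form $\{C^0\}\triangle\{C\}$ for a vertex $C$. Write $C=C(S)$. By connectedness, every vertex occurs as some $C(S)$. Two further properties are needed.

(i) If $e$ is an edge joining $C$ and $C'$, then $S\mapsto S\triangle\{e\}$ is a bijection from $\{S:C(S)=C\}$ onto $\{S:C(S)=C'\}$.

(ii) The vertices of odd degree of $S\triangle S'$ form the set $\{C(S)\}\triangle\{C(S')\}$. So $S\triangle S'$ contains a path from $C(S)$ to $C(S')$, and

$$d_H(C(S),C(S'))\le\min\{2,\delta_j|S\triangle S'|\}\le3\big(1-\exp(-\delta_j|S\triangle S'|)\big).\tag{7}$$

There are unit vectors $t_S$ in a finite dimensional Euclidean space with inner products

$$(t_S\mid t_{S'})=\exp(-\delta_j|S\triangle S'|).$$

Indeed, take tensor products, over the edges, of two plane unit vectors with inner product $\exp(-\delta_j)$. The space $W$ is infinite dimensional by Lemma 2.3. By Dvoretzky's theorem we may therefore realize this Euclidean space as $N_{2j}\subseteq W_{2j}$, with $\|h\|\le|h|\le2\|h\|$.

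Let $M\subseteq2B_W$ be the closed convex hull of the points

$$t_S+\lambda_jw\qquad(j\ge1,\ S\in\Omega_j,\ w\in C(S)).$$

For $S\in\Omega_j$ and $z\in M$ we have

$$\operatorname{dist}\big(\lambda_j^{-1}P_{2j-1}z,\,C(S)\big)\le3\big(1-(P_{2j}z\mid t_S)\big).\tag{8}$$

For generating points with index $j$ this follows from (7). For the other generating points, the left side is at most $1$ and the right side is $3$. The difference of the two sides is convex and $\sigma(W,W')$-continuous on $Z$, so (8) holds on $M$.

*Step 3: the contradiction.* Suppose that $r$ exists, and let $\omega$ be its modulus of continuity. Fix $\lambda=1/k\le\varepsilon$ and consider any $j$ with $\lambda_j=\lambda$. For $S\in\Omega_j$ the point $t_S$ belongs to $M+\varepsilon B_W$. Put

$$g(S)=\lambda^{-1}P_{2j-1}r(t_S).$$

Since $|P_{2j}r(t_S)-t_S|\le8\eta$, inequality (8) gives $\operatorname{dist}(g(S),C(S))\le24\eta$. If $|S\triangle S'|=1$, then $\|t_S-t_{S'}\|\le\sqrt{2\delta_j}$, and so

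$$\|g(S)-g(S')\|\le4\lambda^{-1}\omega\big(\sqrt{2\delta_j}\big).$$

For $C\in\mathcal C_j$, average $g$ over $\{S:C(S)=C\}$ and take a nearest point of $C$. By convexity and (i), the resulting selector jumps along each edge by at most

$$48\eta+4\lambda^{-1}\omega\big(\sqrt{2\delta_j}\big).$$

We have $48\eta<L/36$, and $\delta_j$ can be arbitrarily small with $\lambda$ fixed. This contradicts the choice of $\mathcal C_j$. □

**Theorem 3.5** *Let $(W,W')$ be admissible. Then (a)–(f) are equivalent:*

*(a) $L(W)=0$;*

*(b) $W$ has (M);*

*(c) the nonempty norm compact convex subsets of $B_W$ have a uniformly continuous selector;*

*(d) $\mathcal K$ has a uniformly continuous selector;*

*(e) every nonempty bounded closed convex subset of $W$ is a uniform retract;*

*(f) for every such set $C$ and every $\eta>0$ there are $\varepsilon>0$ and a uniformly continuous $r:C+\varepsilon B_W\to C$ with $\|r(w)-w\|\le\eta$ for all $w$.*

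*Without admissibility, (a) $\Leftrightarrow$ (b) $\Leftrightarrow$ (c) and (d) $\Rightarrow$ (e) $\Rightarrow$ (f) $\Rightarrow$ (a) remain true.*

**Proof.** Lemmas 3.1–3.3 give (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (a). Lemma 3.2 also gives (b) $\Rightarrow$ (d), which is the only use of admissibility. The implication (e) $\Rightarrow$ (f) is immediate, and (f) $\Rightarrow$ (a) is Lemma 3.4.

For (d) $\Rightarrow$ (e), we may assume by scaling that $C\in\mathcal K$. Put

$$C_w=C\cap\big(w+2\operatorname{dist}(w,C)B_W\big)\in\mathcal K.$$

Let $d=\|w-w'\|$, $\operatorname{dist}(w',C)=2\gamma$ and $z\in C_w$. Then $\|z-w'\|\le4\gamma+3d$. If $\gamma=0$, this gives $\operatorname{dist}(z,C_{w'})\le3d$. Otherwise choose $z_0\in C$ with $\|z_0-w'\|\le3\gamma$. Lemma 2.2 then yields

$$\operatorname{dist}(z,C_{w'})\le\frac{3d}{\gamma+3d}(7\gamma+3d)\le21d.$$

Thus $w\mapsto C_w$ is Lipschitz, and $C_w=\{w\}$ for $w\in C$. Composing this map with the selector gives the retraction. □

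## 4 Stable sequential optimality conditions

We begin with the Brøndsted-Rockafellar Theorem. The iteration used in the proof is that of Marques Alves and Svaiter [12]; here each step is made by a selector.

**Theorem 4.1** *For a separable or reflexive Banach space $X$, (a)–(c) are equivalent:*

*(a) $X$ and $X^*$ have (M);*

*(b) for every $f\in\Gamma(X)$ and $\varepsilon>0$ there is a map $(x,x^*)\mapsto(x_\varepsilon,x_\varepsilon^*)$ from the graph of $\partial_\varepsilon f$ into the graph of $\partial f$, uniformly continuous on bounded sets, with*

$$\|x_\varepsilon-x\|\le2\sqrt\varepsilon,\qquad\|x_\varepsilon^*-x^*\|\le2\sqrt\varepsilon;\tag{9}$$

*(c) for every $\varepsilon>0$, maps as in (b) can be chosen so that $(f,x,x^*)\mapsto(x_\varepsilon,x_\varepsilon^*)$ is uniformly continuous on every set on which $x^*$ is bounded.*

*The implication (b) $\Rightarrow$ (a) holds in every Banach space.*

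**Proof.** The implication (c) $\Rightarrow$ (b) is clear.

(b) $\Rightarrow$ (a) Let $C\subseteq X$ be nonempty, bounded, closed and convex, let $f=\operatorname{dist}(\cdot,C)$, and let $\varepsilon<1/4$. For $x\in C+\varepsilon B_X$ we have $0\in\partial_\varepsilon f(x)$. The image of $(x,0)$ has $\|x_\varepsilon^*\|<1$. Outside $C$ all subgradients of $f$ have norm one, so $x_\varepsilon\in C$. Since $\varepsilon$ can be arbitrarily small, Theorem 3.5(f) holds for $(X,X^*)$.

Now let $C\subseteq X^*$ be nonempty, weak\* compact and convex, and let $f=\sigma_C+\delta_{B_X}$. Every $x^*\in C+\varepsilon B_{X^*}$ belongs to $\partial_\varepsilon f(0)$. The image of $(0,x^*)$ has $\|x_\varepsilon\|<1$, so $x_\varepsilon^*\in\partial\sigma_C(x_\varepsilon)\subseteq C$. Hence Theorem 3.5(f) holds for $(X^*,X)$ as well.

(a) $\Rightarrow$ (c) Given $x^*\in\partial_\varepsilon f(x)$, define

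$$p(u)=f(u)-\langle x^*,u-x\rangle+\tfrac12\|u-x\|^2,$$
$$q(u^*)=f^*(u^*)-\langle u^*,x\rangle+\tfrac12\|u^*-x^*\|^2.$$

Fenchel duality with one continuous summand gives $\inf p+\inf q=0$. Put $\gamma=\varepsilon/32$ and

$$U=\{p\le\inf p+\gamma\},\qquad U^*=\{q\le\inf q+\gamma\}.$$

These sets are nonempty and convex, $U$ is closed, and $U^*$ is weak\* closed. For $(u,u^*)\in U\times U^*$,

$$\begin{aligned}2\gamma\ge p(u)+q(u^*)={}&f(u)+f^*(u^*)-\langle u^*,u\rangle\\&+\langle u^*-x^*,u-x\rangle+\tfrac12\|u-x\|^2+\tfrac12\|u^*-x^*\|^2.\end{aligned}$$

The second line is nonnegative, so $u^*\in\partial_{\varepsilon/16}f(u)$. Moreover,

$$p(u)\ge p(x)-\varepsilon+\tfrac12\|u-x\|^2,\qquad q(u^*)\ge q(x^*)-\varepsilon+\tfrac12\|u^*-x^*\|^2.$$

Hence $\|u-x\|$ and $\|u^*-x^*\|$ are at most $\sqrt{2(\varepsilon+\gamma)}\le\frac32\sqrt\varepsilon$.

Consider a second triple at distance less than $d\le1$ from the first, and mark its objects with a bar. Assume that both functionals have norm at most $R$. For $u\in U$ there is $\bar u$ with $\|\bar u-u\|\le d$ and $\bar f(\bar u)\le f(u)+d$. Therefore $\bar p(\bar u)\le p(u)+cd$, where $c$ depends only on $\varepsilon$ and $R$. By (1) we may also assume that $\bar q\le q+cd$ on $U^*$.

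Exchanging the two triples shows that the corresponding infima differ by at most $cd$. Thus $\bar u$ and the points of $U^*$ violate the inequalities defining $\bar U$ and $\bar U^*$ by at most $2cd$. By Lemma 2.2, $U$ and $U^*$ depend uniformly continuously on the triple.

Apply the selectors of Theorem 3.5(d), for $(X,X^*)$ and $(X^*,X)$, to the sets $(U-x)/(2\sqrt\varepsilon)$ and $(U^*-x^*)/(2\sqrt\varepsilon)$. This selects $(u,u^*)\in U\times U^*$ uniformly continuously for bounded $x^*$.

Repeat the construction with $\varepsilon/16,\varepsilon/16^2,\dots$, each time starting from the point just selected. The iterates converge uniformly, and each component moves in total by at most $\frac32\sqrt\varepsilon\sum_{k\ge0}4^{-k}=2\sqrt\varepsilon$. The limit has the required continuity. By lower semicontinuity of $f$ and $f^*$, it lies in the graph of $\partial f$. □

The subgradient inequalities and (9) also give an estimate of the kind found in Thibault's form of the theorem [14]:

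$$0\le f(x)-f(x_\varepsilon)-\langle x_\varepsilon^*,x-x_\varepsilon\rangle\le\varepsilon+\langle x^*-x_\varepsilon^*,x-x_\varepsilon\rangle\le5\varepsilon.\tag{10}$$

We return to $(P_\phi)$, with $X$ reflexive. Let $\kappa=(\kappa_n)$ be a sequence of positive numbers. Denote by $\mathcal P_\kappa$ the set of all $(\phi,a)\in\Gamma(X\times Y)\times X$ such that $\phi(a,0)<+\infty$ and, for every $n$, the set $\partial_{1/n}\phi(a,0)$ meets

$$D_n=\tfrac1nB_{X^*}\times\kappa_nB_{Y^*}.$$

The distance on $\mathcal P_\kappa$ is $d(\phi,\phi')+\|a-a'\|$. By Theorem 2.1, a feasible $a$ is optimal exactly when $(\phi,a)\in\mathcal P_\kappa$ for some $\kappa$. So $\kappa$ records how fast the multipliers may grow, and no constraint qualification is imposed.

**Theorem 4.2** *Let $X$ be a reflexive Banach space and $Y$ any Banach space. Then (a) and (b) are equivalent:*

*(a) $Y^*$ has (M);*

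*(b) for every $\kappa$ and $n$ there is a uniformly continuous map $y_n^*:\mathcal P_\kappa\to Y^*$ such that, for each $(\phi,a)\in\mathcal P_\kappa$,*

$$(x^*,y_n^*(\phi,a))\in\partial_{2/n}\phi(a,0)\quad\text{for some }x^*\text{ with }\|x^*\|\le1/n.$$

**Proof.** (a) $\Rightarrow$ (b) Put $q(x^*,y^*)=\phi^*(x^*,y^*)-\langle x^*,a\rangle$ and

$$\Lambda_n(\phi,a)=\Big\{z^*\in D_n:\ q(z^*)\le\inf_{D_n}q+\tfrac1n\Big\}.$$

Since $0\le\phi(a,0)+\inf_{D_n}q\le1/n$, this is a nonempty weak\* compact convex subset of $\partial_{2/n}\phi(a,0)$. By (1), changing $(\phi,a)$ by $d$ changes $q$ on $D_n$ by at most $(2+\kappa_n)d$. Lemma 2.2 shows that $\Lambda_n$ is uniformly continuous on $\mathcal P_\kappa$. So is its projection to $Y^*$, a weak\* compact convex subset of $\kappa_nB_{Y^*}$. After rescaling, apply the selector of Theorem 3.5(d) for $(Y^*,Y)$.

(b) $\Rightarrow$ (a) Take $\kappa_n=1$ for all $n$. For a polytope $C\subseteq B_{Y^*}$ let

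$$\phi_C(x,y)=\sigma_C(y)+\delta_{B_Y}(y).$$

Then $(\phi_C,0)\in\mathcal P_\kappa$ and $d(\phi_C,\phi_{C'})\le d_H(C,C')$. The functional $y_n^*(\phi_C,0)$ is bounded above by $\sigma_C+2/n$ on $B_Y$. By separation, it is within $2/n$ of $C$. Let $s(C)$ be a nearest point of $C$. If $\omega_n$ is the modulus of continuity of $y_n^*$, then

$$\|s(C)-s(C')\|\le4/n+\omega_n(d_H(C,C')).$$

If $L(Y^*)>0$, this contradicts Lemma 3.3 on choosing first $n$ large and then $\delta$ small. Hence $Y^*$ has (M) by Lemma 3.1. □

**Remark 4.3** The functions $\phi_C$ are continuous at the origin. When (M) fails, stability is therefore lost even among problems that satisfy the classical interior constraint qualification and have exact multipliers in the unit ball.

The next result is a stable form of [4, Theorem 3.3].

**Theorem 4.4** *Let $X$ be reflexive and let $X\times Y$ be separable or reflexive. Assume that $X$, $X^*$, $Y$ and $Y^*$ have (M). For every $\kappa$ and $n$ there is a uniformly continuous map $(\phi,a)\mapsto(x_n,y_n,x_n^*,y_n^*)$ on $\mathcal P_\kappa$ such that*

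$$\begin{cases}(x_n^*,y_n^*)\in\partial\phi(x_n,y_n),\\ \|x_n-a\|\le3/\sqrt n,\quad\|y_n\|\le3/\sqrt n,\quad\|x_n^*\|\le4/\sqrt n,\\ |\phi(x_n,y_n)-\langle y_n^*,y_n\rangle-\phi(a,0)|\le22/n.\end{cases}$$

**Proof.** By Theorem 3.5, property (M) passes to $X\times Y$ and its dual. Select a point of $\Lambda_n(\phi,a)\subseteq D_n$ uniformly continuously, and apply Theorem 4.1(c) at $(a,0)$ with $\varepsilon=2/n$. The three norm estimates follow from (9). By (10), the last expression is at most $10/n+\|x_n^*\|\,\|x_n-a\|\le22/n$. □

## 5 Particular cases

### 5.1 Classical spaces

**Proposition 5.1** *Superreflexive spaces and their duals have (M). A space with (M) does not contain the spaces $\ell_1^k$ uniformly. A Banach lattice has (M) if and only if it is superreflexive.*

**Proof.** A superreflexive space and its dual have equivalent uniformly convex norms [3]. For such a norm, every selection of the duality map is uniformly monotone on the ball [17, Section 3.7]. By Theorem 3.5, (M) does not depend on the equivalent norm.

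For the second assertion, let $P$ be the simple random walk on $V=\{0,1\}^{4n}$, and put

$$F(z)=\frac1n\sum_{k=0}^{n-1}P^k(z,\cdot)\in\ell_1(V).$$

If $z$ is uniformly distributed and $z'$ is a random neighbour, then $(F(z),F(z'))$ is a pair with drift at most $2/n$. Suppose that $z$ and $z'$ differ in coordinate $i$. The set $\{v:v_i=z_i\}$ has mass at least $3/4$ under $F(z)$ and at most $1/4$ under $F(z')$. Thus $\|F(z)-F(z')\|_1\ge1$. It follows that $L(W)>0$ whenever $W$ contains the spaces $\ell_1^k$ uniformly.

Finally, a Banach lattice that does not contain the spaces $\ell_1^k$ uniformly is superreflexive [11, Section 1.f]. □

**Corollary 5.2** *For a Banach lattice $X$, statement (b) of Theorem 4.1 holds if and only if $X$ is superreflexive. For a Banach lattice $Y$, statement (b) of Theorem 4.2 holds if and only if $Y$ is superreflexive.*

Thus stable choices exist in $L_p$ for $1<p<\infty$. They do not exist in general in $L_1[0,1]$, $L_\infty[0,1]$ or $C[0,1]$. Nor do they in the reflexive space $(\bigoplus_k\ell_1^k)_{\ell_2}$, although the sequential conditions of [4] and [14] are valid there.

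Outside the class of lattices, we do not decide whether the first two assertions of Proposition 5.1 have converses.

### 5.2 Stable Lagrange multiplier conditions

Let $X$ be reflexive, $C\subseteq X$ closed and convex, and $K\subseteq Y$ a closed convex cone. For a convex lower semicontinuous $f:C\to\mathbb R$ and a continuous $K$-convex $g:X\to Y$, the problem

$$(P_K)\qquad\inf_{x\in C,\ g(x)\in-K}f(x)$$

corresponds to the function $\phi$ that equals $f(x)$ when $x\in C$ and $y-g(x)\in K$, and $+\infty$ elsewhere.

**Corollary 5.3** *Assume that $Y^*$ has (M), and fix $C$, $K$, $\kappa$ and $n$. To every $(f,g,a)$ with $(\phi,a)\in\mathcal P_\kappa$ one can assign an element $q_n^*$ of the dual cone $K^*$ such that*

$$\begin{cases}f(x)+\langle q_n^*,g(x)\rangle\ge f(a)-\dfrac{2+\|x-a\|}{n}\quad\text{for all }x\in C,\\[2mm] -2/n\le\langle q_n^*,g(a)\rangle\le0.\end{cases}$$

*The assignment is uniformly continuous for the distance $\sup_C|f-f'|+\sup_C\|g-g'\|+\|a-a'\|$.*

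**Proof.** This distance dominates the one on $\mathcal P_\kappa$. Take $q_n^*=-y_n^*(\phi,a)$ from Theorem 4.2, and write the $2/n$-subgradient inequality at the points $(x,g(x)+k)$ with $x\in C$ and $k\in K$. Scaling $k$ shows that $q_n^*\in K^*$. The choice $k=0$ gives the first inequality. The second follows by taking $x=a$ and using $g(a)\in-K$. □
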